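\documentclass[twocolumn,amsmath,amssymb,nofootinbib]{revtex4}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\text{T}}}
\newcommand{\Emax}{E_{\text{max}}}

\begin{document}

\title{Controlling networks with a common signal:
How much does the wiring matter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network can be steered by sending one signal to a chosen set of nodes.
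We determine how strongly the upper bound of the control energy can depend
on this choice, for undirected networks with diffusive coupling. Take $N$
nodes, an infinite control time, and a system matrix with eigenvalues in
$[1/2,2N]$ and entries that are multiples of $1/Q$, where $Q$ is at least a
fixed power of $N$. Wiring one more node can then raise the energy from
$Q^{O(N)}$ to a finite value $Q^{\Theta(N^2)}$, and finding a set within a
factor $Q^{cN^2}$ of the best is NP-hard for some $c>0$. The order $N^2$ is
optimal in both statements. If instead each node has a gain in
$\{0,1/K,\ldots,1\}$, with $K>676$, the best energy exceeds that of the best
real gains in $[0,1]$ by a factor whose worst value, over all sizes and
control times, is $1+\Theta(K^{-1/2})$. For directed networks this factor is
unbounded for every $K$.
\end{abstract}

\maketitle

The units of a large network can seldom be addressed one by one. A drug
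reaches many genes at once, an announcement reaches many people, and a
beacon reaches many sensors. In such cases the designer has one signal and
decides which nodes receive it. The links then carry its effect to the
rest of the network.

Whether a network can be steered in this way has been studied in physics
\cite{Liu,Cowan} and in engineering \cite{Aguilar,Olshevsky}. Aguilar and
Gharesifard found graphs with distinct eigenvalues that no node set
controls, although suitable real gains do \cite{Aguilar}. Olshevsky showed
that the least number of driven nodes is hard to approximate within a
logarithmic factor, and constructed controlling gains from $2N+1$ candidate
values \cite{Olshevsky}; later work is surveyed in \cite{Survey}. As for
the energy, exponential growth with $N$ under few inputs is well documented
\cite{Pasqualetti,Yan15}, its dependence on the control time has been
refined \cite{Duan}, and the best real gain vector of unit length is known
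for positive-definite systems at infinite time \cite{Chen}.

The cost of on/off wiring is less well understood. Yan, Ren, Lai, Lai and
Li observed numerically that connecting one more node to a common
controller can sharply increase the upper bound of the energy, and they
closed by asking for a method to choose the best node set \cite{Yan12}. In
this Letter we find how large the increase can be and how well an efficient
method can do. Our main results [see Eqs.~(\ref{jump}) and (\ref{price})]
are matching upper and lower bounds in two regimes. With on/off wiring, a
single node can change the logarithm of the energy by a constant fraction
of its whole admissible range, and avoiding such a loss is NP-hard. With a
fixed, sufficiently large number of gain levels, a nearly optimal input
exists however large the network is. To our knowledge neither result was
known.

We use the model of \cite{Yan12} with one controller,
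\begin{equation}
\dot{\bx}_t=\bA\bx_t+\bb\,u_t .
\end{equation}
The link weights are $a_{ij}=a_{ji}\ge0$ and the nodal dynamics are
$a_{ii}=-(a+\sum_{j\ne i}a_{ij})$, so the all-ones vector $\one$ is an
eigenvector of $\bA$. Node $i$ has gain $b_i\in[0,1]$. Wiring a node set
$S$ means that $\bb$ is its indicator vector $\one_S$. The least energy
$\int_0^{T_f}u_t^2dt$ that brings the worst unit initial state to the origin
is
\begin{equation}
\Emax(\bb)=\|\bH^{-1}\|,\quad
\bH=\int_0^{T_f}e^{-\bA t}\bb\bb\T e^{-\bA\T t}dt .
\end{equation}
We say that $\bb$ \emph{controls} the network if $\bH$ is invertible, and
put $\Emax=\infty$ otherwise. When $\bA$ is positive definite (PD) we also
allow $T_f=\infty$, and write $\varepsilon(\bb)$ or $\varepsilon(S)$ for
the energy in that case. One signal can control the network only if the
eigenvalues $\lambda_1>\cdots>\lambda_N$ are distinct, which we assume
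throughout. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless
stated otherwise.

Let $\bv_i$ be orthonormal eigenvectors, and call $\beta_i=\bv_i\T\bb$ the
\emph{overlaps}. In this basis $\bH=\bD\bC\bD$, where
$\bD=\mathrm{diag}\{\beta_i\}$ and
$C_{ij}=\int_0^{T_f}e^{-(\lambda_i+\lambda_j)t}dt$. By the Cauchy--Binet
formula, a minor of $\bC$ of order $p$ is an integral over $t_1<\cdots<t_p$
of a product of two determinants $\det(e^{-\lambda_it_l})$. Such
determinants never vanish, and their sign depends only on $p$. All minors
of $\bC$ are therefore positive, and the signs of $\bC^{-1}$ form a
checkerboard (compare \cite{Chen}). Hence $\bb$ controls exactly when no
overlap vanishes, and then $\Emax$ is the largest eigenvalue of the matrix
with positive entries $|(\bC^{-1})_{ij}|/|\beta_i\beta_j|$. The
Perron--Frobenius theorem gives a comparison rule valid for every $T_f$ and
$\tau>0$:
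\begin{multline}\label{compare}
|\beta_i(\bb')|\ge\tau|\beta_i(\bb)|\text{ for all }i\\
\Longrightarrow\ \Emax(\bb')\le\tau^{-2}\Emax(\bb).
\end{multline}
For PD $\bA$ and $T_f=\infty$, $\bC$ is a Cauchy matrix, whose inverse is
classical:
\begin{equation}\label{cauchy}
\begin{aligned}
|(\bC^{-1})_{ij}|&=\sqrt{\gamma_i\gamma_j}\,
\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j},\\
\gamma_i&=2\lambda_i\prod_{j\ne i}
\Big(\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Big)^2 .
\end{aligned}
\end{equation}
The diagonal entries and the trace of $\bH^{-1}$ then give
\begin{equation}\label{sandwich}
\max_i\gamma_i/\beta_i^2\le\varepsilon(\bb)\le\sum_i\gamma_i/\beta_i^2 .
\end{equation}

We begin with \emph{on/off wiring}. With arbitrary real weights an overlap
can be arbitrarily small, so the precision must be specified. For an
integer $Q$, let $\mathcal N(N,Q)$ be the class of $N$-node networks for
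which $Q\bA$ is an integer matrix and all $\lambda_i\in[1/2,2N]$. If $S$
controls such a network, the determinant
\[
\det[\bb,Q\bA\bb,\ldots,(Q\bA)^{N-1}\bb]
=\pm\prod_i\beta_i\prod_{i<j}Q(\lambda_i-\lambda_j)
\]
is a nonzero integer. Each factor has modulus at most $2NQ$, so
$|\beta_i|\prod_{j\ne i}Q|\lambda_i-\lambda_j|\ge(2NQ)^{-N(N-1)/2}$. Also
$\gamma_i\ge1$ and $\beta_i^2\le N$. Equation~(\ref{sandwich}) yields
\begin{equation}\label{range}
1/N\le\varepsilon(S)\le(4NQ)^{N^2+N}.
\end{equation}

To approach this ceiling we use a chain in which one eigenvalue lies
exponentially close to a resonance of the side leaves. The corresponding
mode loses an exponentially small factor at \emph{each} leaf, so it is
almost invisible from one end of the chain, while the other end remains a
cheap driver. We embed the chain in a larger network where one node decides
which end receives the signal, and where the cheap end is available only to
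node sets that satisfy a given Boolean formula. Sections I and II of the
Supplemental Materials give the proof of the following statement.

\smallskip\noindent\textbf{Theorem 1.}
\emph{There are absolute constants $c>0$ and $c_0\in\mathbb N$ with these
properties.}

\emph{(i) For infinitely many $N$ and every $Q\ge N^{c_0}$, some network in
$\mathcal N(N,Q)$ has a node set $S$ and a node $j$ such that}
\begin{equation}\label{jump}
\varepsilon(S)\le Q^{N/c},\qquad
Q^{cN^2}\le\varepsilon(S\cup\{j\})<\infty .
\end{equation}

\emph{(ii) Let $Q=N^{c_0}$. Unless $\mathrm P=\mathrm{NP}$, no
polynomial-time algorithm, given a network in $\mathcal N(N,Q)$ and one
controlling set, always returns a set whose energy $\varepsilon$ is within
a factor $Q^{cN^2}$ of the minimum.}

\emph{Both parts hold for complete graphs with all link weights in
$[1/2,3/2]$.}\smallskip

This is the weight interval used in \cite{Yan12}, and $O(\log N)$ digits
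per weight suffice. By Eq.~(\ref{range}), the energies of any two
controlling sets differ by a factor at most $Q^{O(N^2)}$. Both parts are
therefore optimal up to the constant in the exponent. In that sense, no
efficient method has a better worst-case guarantee than returning the set
it was given.

Next we allow \emph{graded gains}, $\bb\in G_K=\{0,1/K,\ldots,1\}^N$.
Rounding each gain to the nearest level is unsafe, since one vanishing
overlap destroys controllability. We first move all overlaps away from zero
and then round in a coordinated way. A similar two-step plan was used to
construct flat Littlewood polynomials \cite{Balister}. Both of our steps use
the following fact.

\smallskip\noindent\textbf{Rounding lemma.}
\emph{Fix an orthonormal basis of $\mathbb R^N$, unit vectors
$\bu_1,\ldots,\bu_n$ and real numbers $\theta_j$. There are
$t_j\in(\theta_j+\mathbb Z)\cap[-2,2]$ such that every coordinate of
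$\sum_jt_j\bu_j$ in that basis has modulus at most $4\pi$.}\smallskip

This is a lattice form of the Koml\'os conjecture, whose recent proof is
due to Guo, Fang and Lu \cite{Guo}. We claim no credit for it. For
completeness, Sec.~III derives it by the argument of Karingula and Lovett
\cite{Karingula}.

Let $K>676$, $\rho=\sqrt K/2$ and $\mu=8\pi\rho+2$, so that $2\mu<K$ and
$\rho>4\pi$. Given $\bb\in[0,1]^N$, put $\by=\mu\one+(K-2\mu)\bb$. Its
entries lie in $[\mu,K-\mu]$. Because $\one$ is an eigenvector and $\bb$ is
nonnegative, $|\beta_i(\by)|\ge(K-2\mu)|\beta_i(\bb)|$ for all $i$.

Apply the lemma in the node basis to those $\bv_i$ for which
$|\beta_i(\by)|<\rho$, taking $\theta_i=\frac12-\beta_i(\by)/(2\rho)$. The
vector $\by'=\by+2\rho\sum_it_i\bv_i$ has entries in $[2,K-2]$. The small
overlaps have become odd multiples of $\rho$ and the others are unchanged,
so $|\beta_i(\by')|\ge\max\{\rho,|\beta_i(\by)|\}$.

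Now apply the lemma in the eigenbasis to the coordinate vectors $\be_j$,
taking $\theta_j=-y'_j$. We obtain an integer vector
$\bz=\by'+\sum_jt_j\be_j\in[0,K]^N$ whose overlaps are within $4\pi$ of
those of $\by'$. Thus $\bz/K\in G_K$ and
\begin{align}\label{dominate}
|\beta_i(\bz/K)|&\ge\Big(1-\frac{4\pi}{\rho}\Big)
\Big(1-\frac{2\mu}{K}\Big)|\beta_i(\bb)|\nonumber\\
&\ge(1-26/\sqrt K)^2\,|\beta_i(\bb)| .
\end{align}

Define the \emph{price} $\Pi(K)$ as the supremum of
\[
\min_{\bb\in G_K}\Emax(\bb)\Big/\inf_{\bb\in[0,1]^N}\Emax(\bb)
\]
over all undirected networks of the above form with distinct eigenvalues,
of any size and with any nonnegative real weights, and over all control
times. Equations~(\ref{compare}) and (\ref{dominate}) bound it from above,
and Sec.~IV constructs networks that bound it from below. Together they
give the second result.

\smallskip\noindent\textbf{Theorem 2.}
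\emph{For every integer $K>676$,}
\begin{equation}\label{price}
1+\frac{1}{50\sqrt K}\le\Pi(K)\le\Big(1-\frac{26}{\sqrt K}\Big)^{-4}.
\end{equation}

By contrast $\Pi(1)=\infty$, as the examples of \cite{Aguilar} show. The
vector $\bz/K$ does not depend on $T_f$ once $\bb$ is chosen. For large $K$
it is also insensitive to single nodes. Every overlap of $\bz$ has modulus
at least $\rho-4\pi$, and moving one gain by one level changes it by at
most $1$. The energy therefore changes by a factor $1+O(K^{-1/2})$.

Two consequences are worth noting. The first concerns the binary input
matrices of \cite{Yan12}. Take $K=1023$ and let the ten columns of
$\mathbf B$ hold the binary digits of $\bz$. Then $\bz/K=\mathbf{Bw}$ with
$\|\mathbf w\|\le1$, so $\mathbf B$ can imitate this input at no greater
energy. Since $\Pi(1023)<820$, ten on/off controllers suffice for every
network in the definition of $\Pi$, with at most $820$ times the energy of
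the best single controller with real gains in $[0,1]$.

The second is a simple method for $K\ge4\ln(8N)$, given the eigenvectors.
Put $\ell=\sqrt{2\ln(8N)}$ and form
$\frac12\one+\frac1{2\ell}\sum_i\pm\bv_i$, summing over the nonuniform
modes with independent random signs. Round each entry to a neighboring
multiple of $1/K$, independently and without bias. By Hoeffding's
inequality, each entry before rounding leaves $[0,1]$ with probability at
most $1/(4N)$. The same bound holds for the probability that rounding moves
a given overlap by more than $\ell/(2K)\le1/(4\ell)$. So with probability
at least $1/2$ we get a vector in $G_K$ with all
$|\beta_i|\ge1/(4\ell)$. No vector in $[0,1]^N$ has an overlap above
$\sqrt N$. By Eq.~(\ref{compare}), the result is within a factor
$32N\ln(8N)$ of the optimum at every control time. The corresponding factor
for on/off wiring in Theorem 1 is $Q^{cN^2}$.

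Theorem 2 does not extend to \emph{directed} networks. For each $K$, the
ratio that defines $\Pi(K)$ is unbounded on directed networks with $O(K^2)$
nodes and weights in $[1/2,3/2]$ (Sec.~V). A bounded price for all directed
networks of size at most $N$ thus requires $\Omega(\sqrt N)$ levels.

To conclude, we have found the worst-case order of the energy jump observed
in \cite{Yan12}, and shown that for a common controller the selection
problem posed there is intractable on the same scale. Graded gains remove
the obstruction in undirected networks, at a price that does not grow with
their size. Our examples are dense and finely tuned, and they say nothing
about typical networks. For fixed $K$ we prove that good gains exist but
give no efficient algorithm for them. We also do not know whether $\Pi(K)$
is finite for $2\le K\le676$. The case of three levels seems the most
interesting.

\setcounter{equation}{0}
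\renewcommand\theequation{S\arabic{equation}}
\bigskip
\begin{center}\large\textbf{Supplemental Materials}\end{center}

\section{A chain with a hidden mode}

Fix integers $k,h\ge2$. Take the path $1,\ldots,3k$ and attach a leaf to
each of the nodes $2k+1,\ldots,3k$. Give weight $h$ to the links
$(2j,2j+1)$ for $1\le j<k$, and weight $1$ to all other links. Let $\bM$ be
the weighted adjacency matrix, of order $n=4k$ and with zero diagonal, and
let $p(x)=\det(x\bI-\bM)$. The first part of the path is a dimerized chain
\cite{SSH}, and the leaves produce a Fano antiresonance \cite{Fano}.
Raising an exponentially small root to a high power is the idea behind
Mignotte's polynomials, which Abrams \emph{et al.} realized with
nonsymmetric integer matrices \cite{Abrams}.

The tree has a unique perfect matching, made of unit links. Hence
$\det\bM=\pm1$, and no eigenvalue is zero. Consider the vector with entry
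$(-1/h)^j$ at node $2j+1$ for $0\le j<k$ and zeros elsewhere. It has norm
at least $1$. Its image under $\bM$ vanishes except at node $2k$, where it
has modulus $h^{1-k}$. Some eigenvalue $x_*$ therefore satisfies
$|x_*|\le h^{1-k}$.

Let $\bz$ be any unit eigenvector, with eigenvalue $x$. Eliminating the
leaves gives
\[
(1-x^2)z_i=-x(z_{i-1}+z_{i+1}),\qquad 2k<i\le3k,
\]
where $z_{3k+1}$ is read as $0$. If $|x|\le1/3$ and $|z_{i+1}|\le|z_i|$,
then $\frac59|z_i|\le|x||z_{i-1}|$, and so
$|z_i|\le3|x||z_{i-1}|\le|z_{i-1}|$. Backward induction yields
$|z_{3k}|\le(3|x|)^k$. This is trivially true for $|x|>1/3$ as well.

For a tree, an off-diagonal entry of $\mathrm{adj}(x\bI-\bM)$ is the
product of the weights on the connecting path times the characteristic
polynomial of what remains when that path is deleted. The $(1,3k)$ entry is
thus $h^{k-1}x^k$, which is nonzero at every eigenvalue. So each eigenvalue
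is simple, the adjugate there equals $p'(x)\bz\bz\T$, and
$p'(x)z_1z_{3k}=h^{k-1}x^k$. We conclude that
\begin{equation}\label{chain}
\begin{cases}
z_{3k}\ne0,\ \ |p'(x)z_1|\ge3^{-k}&\text{for every mode},\\
|z_{3k}|\le(3h^{1-k})^k&\text{for the mode }x_* .
\end{cases}
\end{equation}

\section{Networks that encode a formula}

\emph{Linear tests.} Let $\varphi$ be a 3-SAT formula with $\nu$ clauses
and variables numbered $2,\ldots,r-1$. Take $k\ge(r+\nu)^2$, with $k$ also
larger than a suitable absolute constant. For
$\by=(y_0,\ldots,y_{r-1})$, let $\bF_0\by$ list first the $n$ entries of
\[
\mathbf d(\by)=(y_1-y_0)\be_1+y_0\be_{3k}
\]
and then the following $r+\nu$ \emph{tests}: the forms
$y_1,\ldots,y_{r-1}$, the form $y_0+y_1$, and for each clause the form
\[
y_0+3y_1\pm y_i\pm y_j\pm y_l .
\]
Here $i,j,l$ are the variables of the clause, and a minus sign marks a
negated literal. Suppose $\by\in\{0,\pm1\}^r$ and $y_1=1$. All tests are
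nonzero exactly when $y_2,\ldots,y_{r-1}\in\{\pm1\}$ and one of two cases
holds:

(a) $y_0=0$ and the assignment satisfies $\varphi$, with $+1$ meaning true.
Then $\mathbf d=\be_1$.

(b) $y_0=1$. Then $\mathbf d=\be_{3k}$.

\emph{Completion to orthogonal columns.} Let $\mathbf E$ be the matrix of
the quadratic form $y_1^2$. Let $\sigma$ be the least positive integer for
which $\sigma^2\bI-2\bF_0\T\bF_0-r^2\mathbf E$ is diagonally dominant with
nonnegative diagonal. It is bounded by a polynomial in $k$. This matrix is a
nonnegative integer combination of at most $r(r+1)/2$ matrices
$\mathbf{ff}\T$ with $\mathbf f=\be_i$ or $\be_i\pm\be_j$. Writing each
coefficient as a sum of four squares and padding with zero vectors, we
express it as $\sum\mathbf{ff}\T$ over exactly $4r^2$ integer vectors.

Let $\bF$ consist of the rows of $4\bF_0$ followed by the $8r^2$
\emph{extra} forms $y_1\pm2\mathbf f\T\by$. Then
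\[
\bF\T\bF=16\bF_0\T\bF_0+8r^2\mathbf E+8\sum\mathbf{ff}\T=\kappa\bI,
\]
where $\kappa=8\sigma^2$. The extra forms are odd, hence nonzero, whenever
$\by$ is an integer vector with $y_1=\pm1$. The number of rows of $\bF$ is
$m=4k+r+\nu+8r^2$.

\emph{Nodes and modes.} The nodes form groups, in this order: a single node
$o$, then $r$ pairs numbered $0,\ldots,r-1$, then $m$ quadruples. Thus
$N=1+2r+4m=\Theta(k)$. Let the columns of $\mathbf P$ be the vectors
$(1,-1)$ on the pairs, and those of $\mathbf R$ the vectors $(1,1,-1,-1)$
on the quadruples. Set
\[
\bU=4\sigma\mathbf P\bF\T+\mathbf R(\kappa\bI-\bF\bF\T),\qquad
\mathbf Z=\mathbf R\bF .
\]
From $\mathbf P\T\mathbf P=2\bI$, $\mathbf R\T\mathbf R=4\bI$ and
$\mathbf P\T\mathbf R=0$ we get
\[
\bU\T\bU=4\kappa^2\bI,\quad \mathbf Z\T\mathbf Z=4\kappa\bI,\quad
\bU\T\mathbf Z=0 .
\]
Let $\bU_0$ be the first $n$ columns of $\bU$. They will carry the chain.
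We define three kinds of \emph{auxiliary} integer vectors.

1. The vectors $(1,-1,0,0)$ and $(0,0,1,-1)$ on each quadruple. Such
vectors are used in \cite{Aguilar} to obstruct binary inputs.

2. The remaining columns of $\bU$, with one change. Match the $r$ columns
of $\mathbf Z$ to distinct columns of $\bU$ that belong to extra forms. If
$\bu$ is matched to $\mathbf w$, replace $\bu$ by the two orthogonal
vectors $\bu+\mathbf w$ and $\bu-\kappa\mathbf w$.

3. For each group $G\ne\{o\}$, the vector $|G|\one_B-|B|\one_G$, where $B$
is the union of the earlier groups.

There are $2m+(m-n+r)+(r+m)=N-1-n$ of them, which we number
$\bg_1,\bg_2,\ldots$. Vectors of the third kind are constant on each group,
while the other auxiliary vectors and the columns of $\bU_0$ sum to zero on
each group. With $\one$ and the columns of $\bU_0$, the $\bg_l$ form an
orthogonal basis of $\mathbb R^N$.

Put $\Lambda=8\kappa^2(h+3)+2\max_l\|\bg_l\|^2$ and
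\[
\mathbf X=\bU_0\bM\bU_0\T+
\sum_l\big\lceil l\Lambda/\|\bg_l\|^2\big\rceil\,\bg_l\bg_l\T .
\]
This is a symmetric integer matrix with $\mathbf X\one=0$. A mode $(x,\bz)$
of $\bM$ gives the unit eigenvector $\bU_0\bz/(2\kappa)$, with eigenvalue
$4\kappa^2x\in[-\Lambda/2,\Lambda/2]$. The eigenvalue of $\bg_l$ lies in
$[l\Lambda,(l+\frac12)\Lambda]$.

The quantities $\kappa$ and $\|\bg_l\|$ are polynomially bounded in $N$ and
do not depend on $h$. Hence $\|\mathbf X\|\le\frac12N^{c_0/2}h$ for an
absolute integer $c_0$. For $Q\ge N^{c_0}$ choose $h=\lfloor\sqrt Q\rfloor$,
so that $\|\mathbf X\|\le Q/2$, and define
\begin{equation}
\bA=\one\one\T+\bI+\mathbf X/Q .
\end{equation}
All link weights lie in $[1/2,3/2]$ and all row sums equal $N+1$. The
uniform mode has eigenvalue $N+1$, and the other eigenvalues are distinct
and lie in $[1/2,3/2]$. So the network belongs to $\mathcal N(N,Q)$. Any
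gap involving the uniform mode or an auxiliary mode is at least $1/Q$. The
gap between chain modes $x$ and $x'$ is at least $|x-x'|/Q$.

\emph{What a controlling set must look like.} Let $S$ control, and put
$\by=\mathbf P\T\one_S\in\{0,\pm1\}^r$. The vectors of the first kind force
$S$ to contain exactly one node from each half of every quadruple. Then
$\mathbf R\T\one_S=0$, so
\begin{equation}\label{read}
\bU\T\one_S=4\sigma\bF\by,\qquad\mathbf Z\T\one_S=0 .
\end{equation}
The vectors of the second kind force all tests to be nonzero, so $\by$ or
$-\by$ is in case (a) or (b). By Eq.~(\ref{read}), the chain mode $\bz$ has
overlap $\bz\T\mathbf d(\by)/\sigma$. In case (b), Eqs.~(\ref{sandwich})
and (\ref{chain}) and $\gamma_i\ge1$ give
\begin{equation}\label{dear}
\varepsilon(S)\ge(h^{k-1}/3)^{2k}=Q^{\Omega(N^2)} .
\end{equation}

\emph{Sets that do control.} Fix an assignment. Let $S$ contain $o$, one
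node from each half of every quadruple, and no node of pair $0$. From every
other pair take one node, so that $y_1=1$ and $y_2,\ldots,y_{r-1}$ is the
assignment. Let $j$ be the first node of pair $0$. Then $S$ has $y_0=0$,
$S\cup\{j\}$ has $y_0=1$, and Eq.~(\ref{read}) holds for both.

Vectors of the third kind have nonzero sum over both sets. Indeed, if a set
$S'$ contains half of $G$, the sum is $|G|(|S'\cap B|-|B|/2)$, and $|B|$ is
odd. The only other case is pair $0$ with $S'=S$, where the sum is $2$.
Both sets have positive overlap with $\one$. With the tests, the extra
forms and Eq.~(\ref{chain}), this shows that $S\cup\{j\}$ always controls,
and that $S$ controls if the assignment satisfies $\varphi$.

In the latter case, a chain mode satisfies
\[
|\beta_i|\prod_{l\ne i}|\lambda_i-\lambda_l|
\ge\frac{|z_1p'(x)|}{\sigma Q^{N-1}}\ge\frac{3^{-k}}{\sigma Q^{N-1}} .
\]
Every other mode is spanned by an integer vector $\bg$ of polynomial length
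with $|\bg\T\one_S|\ge1$, so for it the same product is at least
$Q^{1-N}/\|\bg\|$. Equations~(\ref{cauchy}) and (\ref{sandwich}) now give
\begin{equation}\label{cheap}
\varepsilon(S)\le Q^{O(N)} .
\end{equation}

\emph{Proof of Theorem 1.} For (i), fix a satisfiable formula, let $k$ grow,
and use Eq.~(\ref{cheap}) for $S$ and Eq.~(\ref{dear}) for $S\cup\{j\}$.

For (ii), take the least admissible $k$ and $Q=N^{c_0}$. All integers in the
construction are polynomially bounded, so the network and a controlling set
$S\cup\{j\}$ can be computed from $\varphi$ in polynomial time. Suppose
$\varphi$ is satisfiable. If $c$ is small enough, Eq.~(\ref{cheap}) shows
that any set within a factor $Q^{cN^2}$ of the minimum costs less than the
bound (\ref{dear}). Such a set is in case (a), up to sign, and displays a
satisfying assignment. Running the algorithm and checking the assignment
would therefore decide 3-SAT.

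\section{Derivation of the rounding lemma}

The splitting argument below is that of \cite{Karingula}, with signs
replaced by translates of $\mathbb Z$. Let $P$ be a continuous, compactly
supported probability density on
$\mathbb R^N\times\{0,1\}^q\subset\mathbb R^{N+q}$, with mean $\mathbf m$.
The vectors $\bu_j$ act on the first factor. Assume
\begin{equation}\label{shift}
\|P(\cdot+4\bu_j)-P\|_1\le1,\qquad j=1,\ldots,n .
\end{equation}
We claim that $\mathbf m+\sum_jt_j\bu_j$ lies in the convex hull of
$\operatorname{supp}P$ for some $t_j\in(\theta_j+\mathbb Z)\cap[-2,2]$.

We use induction on $n$, for all $q$ at once. For $n=0$ the claim says that
the mean lies in the convex hull of the support. For $n\ge1$, write
$\bu=\bu_n$ and add one binary coordinate:
\begin{align*}
P'(\bx,0)&=\tfrac12\max\{P(\bx+2\bu),P(\bx-2\bu)\},\\
P'(\bx,1)&=\tfrac12\min\{P(\bx+2\bu),P(\bx-2\bu)\}.
\end{align*}
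This density has mean $(\mathbf m,w)$, where
$w=\frac12-\frac14\|P(\cdot+4\bu)-P\|_1\ge\frac14$. Sorting two pairs of
numbers does not increase their $\ell_1$ distance, so $P'$ satisfies
Eq.~(\ref{shift}) for $j<n$. By induction, $(\mathbf m',w)$ is a convex
combination of points of $\operatorname{supp}P'$, where
$\mathbf m'=\mathbf m+\sum_{j<n}t_j\bu_j$.

For a point $(\bx,0)$ in this combination, at least one of $\bx\pm2\bu$
lies in $\operatorname{supp}P$, and we substitute it. For a point $(\bx,1)$
both do, so we may substitute any point of the segment between them. The
points of the second type have total weight $w$. Hence $\mathbf m'+t\bu$
lies in the convex hull of $\operatorname{supp}P$ for all $t$ in a closed
subinterval of $[-2,2]$ of length $4w\ge1$. This interval meets
$\theta_n+\mathbb Z$, which proves the claim.

Finally take $q=0$ and $P=f^2$, where in the given basis
$f=\prod_i(4\pi)^{-1/2}\cos(x_i/8)$ on $[-4\pi,4\pi]^N$ and $f=0$ elsewhere.
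The partial derivatives of $f$ are orthogonal in $L^2$ and have norm $1/8$.
So the derivative along any unit vector $\bu$ has norm $1/8$, and by
Cauchy--Schwarz
\[
\|P(\cdot+4\bu)-P\|_1\le2\|f(\cdot+4\bu)-f\|_2\le1 .
\]
The mean of $P$ is zero and its support is the cube. The lemma follows.

\section{Lower bound on the price of graded gains}

\emph{The modes.} Let $K>676$ and $n=8K$. Introduce variables
$x_i,x_i'$ ($1\le i\le n$) and $z$. Each is $K$ times the difference
between the gains of two nodes of its own, so $N=4n+2$. The variables range
over $[-K,K]$, and they are integers when $\bb\in G_K$. Put $d_i=x_i-x_i'$,
let $\bar d$ be the mean of the $d_i$, and define
\[
p_i=x_i+x_i',\qquad s_i=d_i-\bar d+\frac{z}{2\sqrt K}.
\]
Because $1/(4K)=2/n$, these $2n$ forms are orthogonal and of equal length.
They vanish at $\bb=\one$. Up to a common factor they are thus the overlaps
with $2n$ members of an orthonormal basis $\{\bv_i\}$ that also contains
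$\one/\sqrt N$.

Arrange them in \emph{couples} $\{p_{2l-1},p_{2l}\}$ and
$\{s_{2l-1},s_{2l}\}$, for $1\le l\le4K$. Set $\theta_l=0$ for half of the
indices $l$ and $\theta_l=1/4$ for the rest. Choose $\bb^*\in[0,1]^N$ with
$z=x_i=K$ and $d_{2l-1}=d_{2l}=\theta_l$. The two forms in a couple then
take the same value, namely
\[
p_l^*=2K-\theta_l\quad\text{or}\quad
s_l^*=\tfrac12\sqrt K+\theta_l-\tfrac18 .
\]
Write $\beta,\beta'$ for the overlaps of a couple and $\beta^*$ for their
value at $\bb^*$, and define
\[
\Phi(\bb)=\max_{\text{couples}}\frac{\beta^{*2}}{2}
\Big(\frac1{\beta^2}+\frac1{\beta'^2}\Big).
\]
Note that $\Phi(\bb^*)=1$.

\emph{The eigenvalues.} Let $\bA=\one\one\T+\sum_i\lambda_i\bv_i\bv_i\T$,
summing over the nonuniform modes. Give each couple, and each remaining
nonuniform mode, its own positive integer power of a small number $\omega$
as eigenvalue. In each couple, multiply one of the two eigenvalues by
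$1+\alpha\delta$, where $\alpha>0$ depends on the couple. For small
$\omega$ and then small $\delta$, the matrix $\bA$ is PD, with distinct
eigenvalues, constant row sums and weights in $[1/2,3/2]$.

Let $\delta\to0$ in Eq.~(\ref{cauchy}). Outside the couples,
$\delta^2\gamma_i\to0$. For both modes of a couple, $\delta^2\gamma_i$
tends to $\alpha^{-2}$ times a positive number that does not depend on any
$\alpha$. Choose $\alpha$ to make this limit $\beta^{*2}/2$. In the limit,
the factor $2\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j)$ equals $1$
within a couple and is at most $2\sqrt\omega$ between couples. As
$\omega\to0$, only a rank-one $2\times2$ block for each couple survives, so
\[
\lim_{\omega\to0}\lim_{\delta\to0}\delta^2\varepsilon(\bb)=\Phi(\bb)
\]
for every $\bb$ with nonzero overlaps. Such vectors are dense in
$[0,1]^N$, $\Phi$ is continuous at $\bb^*$, and $G_K$ is finite. Hence
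$\Pi(K)\ge\min_{G_K}\Phi$.

\emph{No grid point is nearly optimal.} Put $\eta=1/(100\sqrt K)$, and
suppose that $\Phi(\bb)\le(1-\eta)^{-2}$ for some $\bb\in G_K$. By
convexity of $t^{-2}$, every couple satisfies
\begin{equation}\label{mean}
\tfrac12(|\beta|+|\beta'|)\ge(1-\eta)\beta^* .
\end{equation}
Since $|p_i|\le2K-|d_i|$, the $p$-couples give
$|d_i|\le4\eta K+\frac12\le0.06\sqrt K$, and so
$|d_i-\bar d|\le0.12\sqrt K$. In an $s$-couple the mean of $|s_i|$ is at
least $0.49\sqrt K$, which forces $|z|/(2\sqrt K)\ge0.37\sqrt K$. All $s_i$
therefore have the sign of $z$. Negating all variables if necessary, we may
take them to be positive.

Now put
\[
\xi_l=\tfrac12(d_{2l-1}+d_{2l})-\bar d-\theta_l+\tfrac18 ,
\]
so that $\sum_l\xi_l=0$. Equation~(\ref{mean}) and $z\le K$ give
$\xi_l\ge-\eta s_l^*\ge-0.01$. If $\theta_l\ne\theta_{l'}$, integrality of
the $d_i$ gives $|\xi_l-\xi_{l'}|\ge1/4$, and hence
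$\xi_l+\xi_{l'}\ge0.23$. Matching the two halves of the indices yields
$\sum_l\xi_l>0$, a contradiction. Thus
$\Pi(K)\ge(1-\eta)^{-2}\ge1+1/(50\sqrt K)$, which completes the proof of
Theorem 2.

\section{Notes on directed networks}

Fix $K\ge1$; constants in this section may depend on $K$. Take a node $0$,
nodes $1,\ldots,K+2$, and one further node $(ij)$ for each pair
$1\le i<j\le K+2$. Let $\bW$ have the rows
\[
\one,\qquad\be_i-\be_0,\qquad
\be_i-\be_j+\delta(\be_{(ij)}-\be_0).
\]
It is invertible, with $\|\bW^{-1}\|=O(1/\delta)$ as $\delta\to0$. Put
\[
\bA=\bW^{-1}\mathrm{diag}\{N,\alpha\delta,2\alpha\delta,\ldots,
(N-1)\alpha\delta\}\bW .
\]
All rows of $\bW$ but the first are orthogonal to $\one$. So
$\bA\one=N\one$ and $\bA=\one\one\T+O(\alpha)$. For a small fixed
$\alpha>0$, all weights lie in $[1/2,3/2]$.

At $T_f=\infty$ we have $\bH^{-1}=\bW\T\bD^{-1}\bC^{-1}\bD^{-1}\bW$, with
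$\bD=\mathrm{diag}(\bW\bb)$. When scaled to unit diagonal, the Cauchy matrix
$\bC$ tends to a PD matrix as $\delta\to0$. The eigenvalues of $\bC^{-1}$
therefore lie between $\Omega(\delta)$ and $O(1)$.

A fixed $\bb$ with distinct positive entries has $\|\bD^{-1}\bW\|=O(1)$,
and so $\varepsilon(\bb)=O(1)$. If $\bb\in G_K$, two of the nodes
$1,\ldots,K+2$ have equal gains, and the corresponding entry of $\bW\bb$
has modulus at most $\delta$. Then either $\bb$ does not control or
$\|\bD^{-1}\bW\|\ge1/\delta$. In both cases
$\varepsilon(\bb)=\Omega(1/\delta)$, so the ratio diverges as $\delta\to0$.

\begin{thebibliography}{99}

\bibitem{Liu}
Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, Nature \textbf{473}, 167
(2011).

\bibitem{Cowan}
N. J. Cowan, E. J. Chastain, D. A. Vilhena, J. S. Freudenberg, and
C. T. Bergstrom, PLoS ONE \textbf{7}, e38398 (2012).

\bibitem{Aguilar}
C. O. Aguilar and B. Gharesifard, IEEE Trans. Automat. Contr. \textbf{60},
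1611 (2015).

\bibitem{Olshevsky}
A. Olshevsky, IEEE Trans. Control Netw. Syst. \textbf{1}, 249 (2014).

\bibitem{Survey}
L. Ballotta \emph{et al.}, arXiv:2610.09787 (2026).

\bibitem{Pasqualetti}
F. Pasqualetti, S. Zampieri, and F. Bullo, IEEE Trans. Control Netw. Syst.
\textbf{1}, 40 (2014).

\bibitem{Yan15}
G. Yan, G. Tsekenis, B. Barzel, J.-J. Slotine, Y.-Y. Liu, and
A.-L. Barab\'asi, Nature Phys. \textbf{11}, 779 (2015).

\bibitem{Duan}
G. Duan, A. Li, T. Meng, G. Zhang, and L. Wang, arXiv:1809.06067 (2018).

\bibitem{Chen}
X. Chen and M.-A. Belabbas, \emph{Optimal actuator design for minimizing the
worst-case control energy}, IFAC World Congress (2017).

\bibitem{Yan12}
G. Yan, J. Ren, Y.-C. Lai, C.-H. Lai, and B. Li, Phys. Rev. Lett.
\textbf{108}, 218703 (2012).

\bibitem{Balister}
P. Balister, B. Bollob\'as, R. Morris, J. Sahasrabudhe, and M. Tiba,
Ann. of Math. \textbf{192}, 977 (2020).

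\bibitem{Guo}
S. Guo, E. X. Fang, and J. Lu, \emph{Vector balancing via directional total
variation}, preprint (2026). This and the next reference are cited from
memory. Section III proves everything that we use from them.

\bibitem{Karingula}
S. R. Karingula and S. Lovett, \emph{An elementary proof of the Koml\'os
conjecture}, preprint (2026).

\bibitem{SSH}
W. P. Su, J. R. Schrieffer, and A. J. Heeger, Phys. Rev. Lett. \textbf{42},
1698 (1979).

\bibitem{Fano}
A. E. Miroshnichenko, S. Flach, and Y. S. Kivshar, Rev. Mod. Phys.
\textbf{82}, 2257 (2010).

\bibitem{Abrams}
A. Abrams, Z. Landau, J. Pommersheim, and N. Srivastava, arXiv:2212.07032
(2022).

\end{thebibliography}
\end{document}
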